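# Rate-Distortion Functions of Binary Markov Sources at Low Rates and with Weak Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For a sign-symmetric, exponentially mixing binary source, the Hamming rate-distortion function near $D=1/2$ is reduced, with error $O((1-2D)^{7/2})$, to a quadratic minimization over the covariances of two-valued processes. The same minimization gives the low-energy capacity of a binary-input Gaussian channel with finite intersymbol interference. It is solved asymptotically when all correlations are nonnegative and the first is positive. For the binary symmetric Markov source, this yields the quadratic and cubic terms of $R(D)$ in closed form, uniformly in the transition probability $p<1/2$. The run lengths of any stationary reproduction that is optimal to this order concentrate on the multiples of a single length. In addition, as $p\to1/2$, the entire curve is found in closed form up to $o((1-2p)^2)$; the limit has infinitely many pieces. The exact value of $R(D)$ at fixed $p$ and intermediate $D$ is not determined.**

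## I. Introduction

The rate-distortion function $R(D)$ of Shannon [1] is the least rate at which a source can be described with average distortion $D$. Blahut [2] showed how to compute it for memoryless sources. His first example was the binary symmetric Markov source with Hamming distortion, whose rate-distortion function was already a long-standing problem. Let $p<1/2$ be the transition probability, let $H$ be the binary entropy in nats, and put

$$t=1-2p,\qquad z=1-2D .$$

Gray [3] proved that

$$R(D)=H(p)-H(D)\qquad\text{if } z^2\ge 4t/(1+t)^2. \tag{1}$$

At larger distortions the literature provides bounds. If $R_n(D)$ is the function per letter for blocks of length $n$, then by a theorem of Wyner and Ziv [4],

$$R_n(D)-\frac{\log 2-H(p)}{n}\le R(D)\le R_n(D). \tag{2}$$

Other bounds are due to Berger [5] and to Jalali and Weissman [6], and Krishnamachari [7] has solved blocks of length up to four. The cost of computing $R_n$ is exponential in $n$. Near $D=1/2$, the bounds (2) resolve a term of order $z^3$ only when $n$ is much larger than $z^{-3}$.

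This paper treats the low-rate end of the curve, starting from the observation that there the source can be replaced by a Gaussian process while the reproduction stays binary. What remains is to choose the best covariance for a two-valued process. For the Markov source, that covariance is asymptotically a triangle, and

$$R(D)=\frac{p}{2(1-p)}\,z^2+\frac{p}{(1-p)^2}\sqrt{\frac{1-2p}{6}}\;z^3+O(p\,z^{7/2}) \tag{3}$$

for small $z$, with absolute constants. The cubic term is absent for a memoryless source. It is attained by a reproduction that holds its value for multiples of a length $T$ of order $1/z$, and Section IV shows that this structure is necessary. The same triangle governs the limit $p\to1/2$, where Section V obtains the curve at every distortion.

The leading term of the corresponding channel result is due to Soriaga, Pfister, and Siegel [8], and no novelty is claimed for the quadratic term of (3). Covariances of two-valued processes were studied by McMillan [9] and Masry [10], and Shamai and Bar-David [11] used their spectra in Gaussian upper bounds on capacity. Weak-signal expansions in fixed dimension appear in Prelov and Verdú [12]; here the block length must go to infinity first. The Gaussian comparison in the Appendix combines the interpolation of Carmona and Hu [13] with Stein's expansion for dependent variables [14]. To my knowledge, the second terms, the run-length theorem, and the weak-memory curve are new.

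## II. Unit Covariances

A *unit covariance* is a sequence $u(k)=\mathbb E\,Y_0Y_k$, $k\in\mathbb Z$, where $Y$ is a stationary process with values $\pm1$. The set $U$ of unit covariances is compact under pointwise convergence. We write $\langle a,b\rangle=\sum_k a(k)b(k)$ and $\|a\|^2=\langle a,a\rangle$, and $*$ denotes convolution. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

Let $r$ be an even, nonnegative-definite sequence with $r(0)=1$ such that, for some $L\ge1$,

$$|r(k)|\le 4e^{-|k|/L}. \tag{4}$$

Then $\sum_k|r(k)|=O(L)$ and $\sum_k|k\,r(k)|=O(L^2)$. For $\beta>0$ define

$$g=\max_{u\in U}\langle r,u\rangle,\qquad 
\Psi(u)=\frac{\beta^2}{2}\bigl(g-\langle r,u\rangle\bigr)+\frac{\beta^4}{4}\|r*u\|^2,\qquad 
\Delta(\beta)=\min_{u\in U}\Psi(u).$$

Both terms of $\Psi$ are nonnegative, and the minimum is attained because $\Psi$ is lower semicontinuous.

For real $T>0$, let $\Lambda_T(k)=(1-|k|/T)_+$. We shall use the elementary bounds

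$$\|\Lambda_T\|^2\le 1+\frac{2T}{3},\qquad \sum_k|\Lambda_T(k-j)-\Lambda_T(k)|\le 2|j|. \tag{5}$$

When a block length $n$ is understood, $S$ denotes the $n\times n$ matrix $[r(i-j)]$.

*Theorem 1:*

a) $\Lambda_T\in U$ for every $T>0$, and $U$ is closed under pointwise products.

b) For any random vector $Y\in\{\pm1\}^n$, the *averaged covariance*
$$u(k)=\frac1n\sum_{i:\ 1\le i,\,i+k\le n}\mathbb E\,Y_iY_{i+k}$$
belongs to $U$. In particular, $y^{\mathsf T}Sy\le ng$ for all $y\in\{\pm1\}^n$.

c) If $u\in U$ and $a=1-u$, then $a(j+k)\le a(j)+a(k)$.

d) If $\beta L\le1$, then $\Delta(\beta)=O(L^2\beta^3)$.

*Proof:*

a) Let the $\xi_j$ be independent fair signs and let $\alpha$ be uniform on $[0,1)$. The *holding process* $Y_i=\xi_{\lfloor\alpha+i/T\rfloor}$ is stationary with covariance $\Lambda_T$. Multiplying two independent processes multiplies their covariances.

b) Concatenate independent copies of $Y$, multiply each by its own fair sign, and choose the time origin uniformly within a block. The result is stationary with covariance $u$. For a fixed word $y$, we have $y^{\mathsf T}Sy=n\langle r,u\rangle\le ng$.

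c) This follows from $a(k)=2\Pr(Y_0\ne Y_k)$.

d) Let $u$ attain $g$ and put $v=u\Lambda_{1/\beta}$. Then $g-\langle r,v\rangle\le\beta\sum_k|k\,r(k)|$ and $\|r*v\|^2\le(\sum_k|r(k)|)^2\|\Lambda_{1/\beta}\|^2=O(L^2/\beta)$.

For positive correlations, the triangle inequality of part c) suffices to evaluate $\Delta$.

*Theorem 2:* Suppose $r(k)\ge0$ for all $k$ and $r(1)>0$, so that $g=\sum_k r(k)$. Put

$$m=\sum_{k\ge1}k\,r(k),\qquad T=\frac{\sqrt{6m}}{g\beta}.$$

There is a number $B\ge1$, depending only on $r$, for which the following hold.

a) For $u\in U$, let $a=1-u$, $s=m^{-1}\sum_{j\ge1}r(j)a(j)$, and $c=(r*u)/g$. If $T\ge1$, then

$$\frac{\Psi(u)}{g^2\beta^4}=\frac{sT^2}{6}+\frac{\|c\|^2}{4}\ \ge\ \frac T3+\frac{\|c-\Lambda_T\|^2}{4}-O\bigl(B(1+sT)\bigr). \tag{6}$$

b) For all $\beta>0$,
$$\Delta(\beta)=g\sqrt{2m/3}\;\beta^3+O(Bg^2\beta^4),$$
and $\Psi(\Lambda_T)$ has the same expansion.

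If $r(k)=t^{|k|}$, one may take $B=O(1/(1-t))$.

*Proof:*

a) The equality follows from $g-\langle r,u\rangle=2ms$ and $\beta^2m=g^2\beta^4T^2/6$.

Write $\Lambda=\Lambda_T$. By (5), the sequences $(r*\Lambda)/g$ and $\Lambda$ differ by at most $4m/g$ in $\ell^1$. Hence $\langle c,\Lambda\rangle\ge\langle u,\Lambda\rangle-4m/g$. Since $\sum_k\Lambda(k)\ge T-1$,

$$\begin{aligned}
\|c\|^2-\|c-\Lambda\|^2&=2\langle c,\Lambda\rangle-\|\Lambda\|^2\\
&\ge\frac{4T}{3}-4\sum_{k\ge1}\Lambda(k)a(k)-O(1+m/g).
\end{aligned}\tag{7}$$

Let $A_j=\sum_{0\le i<j}a(i)$ and $m_2=\sum_{j\ge1}j^2r(j)$. There is a number $A$, independent of $u$, such that

$$\sum_{j\ge1}r(j)A_j\le A\,ms .$$

In general $A=m_2/(2r(1))$ will do, because $a(i)\le i\,a(1)\le i\,ms/r(1)$. When $r(k)=t^{|k|}$, interchanging the sums gives equality with $A=t/(1-t)$.

By Theorem 1-c), for $j\ge1$ and $k\ge0$,

$$a(k)\le\frac kj\,a(j)+a(k\bmod j). \tag{8}$$

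Also,

$$\sum_{k\ge0}\Lambda(k)\,a(k\bmod j)\le A_j\sum_{l\ge0}\Lambda(lj)\le A_j\Bigl(1+\frac T{2j}\Bigr).$$

Multiply (8) by $j\,r(j)\Lambda(k)/m$ and sum over $j$ and $k$. Using $A_j\le 2j$ and $\sum_{k\ge1}k\Lambda(k)\le T^2/6+T/4$, we obtain

$$\sum_{k\ge1}\Lambda(k)a(k)\le\frac{sT^2}{6}+\frac{sT}{4}+\frac{AsT}{2}+\frac{2m_2}{m}.$$

Substitution in (7) proves (6) with $B=1+A+m/g+m_2/m$. When $r(k)=t^{|k|}$, we have $m/g=t/(1-t^2)$ and $m_2/m=(1+t)/(1-t)$, so $B=O(1/(1-t))$.

b) Note that $g^2\beta^4T/3=g\sqrt{2m/3}\,\beta^3$. For $u=\Lambda_T$ we have $s\le1/T$ and $\|c\|^2\le1+2T/3$. Therefore

$$\Delta(\beta)\le\Psi(\Lambda_T)\le g^2\beta^4(T/3+1/4).$$

If $T\ge1$, a minimizer consequently has $sT\le7/2$, and (6) gives the matching lower bound. If $T<1$, the main term is within the stated error, and $\Delta\ge0$ suffices.

## III. Sources and Channels at Low Rates

A *source of scale* $L$ is a stationary process $X$ with values $\pm1$ that has two properties.

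1) The processes $X$ and $-X$ have the same law.

2) For every $\ell\ge1$, the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge\ell}$ is within total variation distance $2e^{-\ell/L}$ of the product of its two marginals.

Its covariance $r$ satisfies (4). Every sign-symmetric binary function of a stationary, irreducible, aperiodic finite Markov chain has a finite scale. The binary symmetric Markov source has scale $1/p$.

We use the parametric form of [2, Corollaries 5 and 6], with slope $-2\beta$:

$$nF_n(\beta)=\max\bigl[\beta\,\mathbb E\langle X,Y\rangle-I(X;Y)\bigr]=\max_q\ \mathbb E\log\sum_yq(y)e^{\beta\langle X,y\rangle}. \tag{9}$$

Here $X$ and $Y$ are blocks of length $n$. The first maximum is over test channels and the second over probability vectors on $\{\pm1\}^n$. Product distributions show that $nF_n$ is superadditive. Thus $F=\lim F_n=\sup F_n$ exists and is convex, $F(0)=0$, and convex duality gives

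$$R(D)=\sup_{\beta\ge0}\,[\beta z-F(\beta)]. \tag{10}$$

A *channel of scale* $L$ has inputs $Y_i=\pm1$ and outputs

$$\beta\sum_{k=0}^{\nu}h_kY_{i-k}+Z_i,\qquad \nu\le L,\qquad \sum_kh_k^2=1,$$

where the $Z_i$ are independent standard Gaussian variables. In this case put $r(k)=\sum_ih_ih_{i+k}$, which again satisfies (4).

In both problems, let

$$w=w(Y)=\beta S^{1/2}Y,$$

and let $Z$ be a standard Gaussian $n$-vector. The response of the channel to an isolated block of $n$ inputs is statistically equivalent to $w+Z$. Put $nC_n(\beta)=\max I(Y;w+Z)$. The capacity is $C(\beta)=\lim C_n(\beta)$. Separating blocks by $\nu$ known letters shows that $C\ge nC_n/(n+\nu)$.

Throughout this section,

$$\epsilon=\beta L,\qquad N=\lceil L\epsilon^{-3/2}\rceil,\qquad \eta=\beta^2N\sum_k|r(k)|=O(\epsilon^{1/2}),\qquad \delta=\epsilon^{7/2}/L .$$

We assume that $\epsilon$ is below a small absolute constant, so that $\eta\le1/2$. Each of $\beta^2L^2/N$, $\beta^4L^3$, and $\eta\Delta(\beta)$ is $O(\delta)$.

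The Appendix shows that, for arbitrary nonnegative weights $q$ that are not all zero,

$$\mathbb E\log\sum_yq(y)e^{\beta\langle X,y\rangle}=\mathbb E\log\sum_yq(y)e^{\langle Z,w(y)\rangle}+O(n\delta). \tag{11}$$

The converse is stated for an individual test channel, because Section IV needs it in that form.

*Theorem 3:* For the source, let $G=\beta\,\mathbb E\langle X,Y\rangle-I(X;Y)$ for any test channel of length $n$. For the channel, let $G=I(Y;w+Z)$ for any input distribution of length $n$. Let $u$ be the averaged covariance of $Y$ and put $v=u\Lambda_N$. Then $v\in U$ and

$$\frac Gn\le\frac{g\beta^2}{2}-(1-2\eta)\Psi(v)+O(\delta)+o(1),$$

where $o(1)\to0$ as $n\to\infty$, uniformly over the test channel or input distribution.

*Proof:* Theorem 1 gives $v\in U$. Let $K=[v(i-j)]$ and $M=\mathbb E\,YY^{\mathsf T}$, and define

$$\Gamma=\beta^2S^{1/2}KS^{1/2},\qquad V(y)=\tfrac12\,w(y)^{\mathsf T}(I+\Gamma)^{-1}w(y).$$

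The matrix $K$ is nonnegative definite with norm at most $N$. Hence the eigenvalues of $\Gamma$ lie in $[0,\eta]$. We first show that

$$G\le\mathbb EV(Y)+\tfrac14\operatorname{tr}\Gamma^2+O(n\delta). \tag{12}$$

For the source, let $\pi$ be the law of $Y$. Jensen's inequality, applied for each source word and followed by (11), gives

$$\begin{aligned}
G-\mathbb EV(Y)&\le\mathbb E\log\sum_y\pi(y)e^{\beta\langle X,y\rangle-V(y)}\\
&=\mathbb E\log\sum_y\pi(y)e^{\langle Z,w(y)\rangle-V(y)}+O(n\delta).
\end{aligned}$$

Multiply the last sum by $\exp(-Z^{\mathsf T}\Gamma Z/2)$, and add $\frac12\operatorname{tr}\Gamma$ outside the logarithm to compensate. For every $y$,

$$\mathbb E\exp\bigl(\langle Z,w(y)\rangle-V(y)-Z^{\mathsf T}\Gamma Z/2\bigr)=\det(I+\Gamma)^{-1/2}.$$

A second application of Jensen's inequality therefore bounds the expected logarithm by

$$\tfrac12[\operatorname{tr}\Gamma-\log\det(I+\Gamma)]\le\tfrac14\operatorname{tr}\Gamma^2 .$$

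For the channel, $G$ is at most the mean relative entropy of $\mathcal N(w,I)$ with respect to $\mathcal N(0,I+\Gamma)$. This equals

$$\mathbb EV(Y)+\tfrac12\bigl[\log\det(I+\Gamma)-\operatorname{tr}\Gamma(I+\Gamma)^{-1}\bigr].$$

Since $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$, (12) holds in this case also.

Now $(1+x)^{-1}\le1-(1-\eta)x$ on $[0,\eta]$. Hence (12) implies

$$G\le\frac{\beta^2}{2}\operatorname{tr}SM-(1-\eta)\frac{\beta^4}{2}\operatorname{tr}SKSM+\frac{\beta^4}{4}\operatorname{tr}SKSK+O(n\delta).$$

The entries of $SKS$ differ from those of $[(r*v*r)(i-j)]$ only through indices that leave $[1,n]$. By (4) and the finite support of $v$, the sum of the absolute differences is bounded independently of $n$ and $u$. All entries of $M$ and $K$ lie in $[-1,1]$. It follows that

$$\frac Gn\le\frac{\beta^2}{2}\langle r,u\rangle-(1-\eta)\frac{\beta^4}{2}\langle r*v,r*u\rangle+\frac{\beta^4}{4}\|r*v\|^2+O(\delta)+o(1). \tag{13}$$

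By (5), the sequences $r*v$ and $\Lambda_N\cdot(r*u)$ differ by $O(L^2)$ in $\ell^1$. Both of them, and $r*u$, are uniformly $O(L)$. Since $\Lambda_N\ge\Lambda_N^2$,

$$\langle r*v,r*u\rangle=\sum_k\Lambda_N(k)(r*u)(k)^2+O(L^3)\ge\|r*v\|^2-O(L^3).$$

Also $\langle r,u\rangle=\langle r,v\rangle+O(L^2/N)$. Substituting these in (13) and using $g\ge\langle r,v\rangle$ completes the proof.

Blocks of length $N$ already attain this bound.

*Theorem 4:* For every $u\in U$, both $F_N(\beta)$ and $C_N(\beta)$ are at least

$$\frac{g\beta^2}{2}-e^{2\eta}\Psi(u)-O(\delta).$$

*Proof:* Take $n=N$. Let $Y$ consist of $N$ letters of a stationary process with covariance $u$, multiplied by an independent fair sign. Denote its law by $\pi$, and put $M=[u(i-j)]$.

By Theorem 1-b), the quantity $d=Ng\beta^2-|w|^2$ is nonnegative. Both $d$ and $|w|^2$ are at most $\eta$, and

$$\mathbb Ed=N\beta^2\bigl(g-\langle r,u\Lambda_N\rangle\bigr)=N\beta^2\bigl(g-\langle r,u\rangle\bigr)+O(N\delta). \tag{14}$$

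Consider the likelihood ratio

$$\mathcal L=\sum_y\pi(y)\exp\bigl(\langle Z,w(y)\rangle-|w(y)|^2/2\bigr).$$

We have $\mathbb E\mathcal L=1$. By the symmetry of $\pi$, we also have $\mathcal L\ge e^{-\eta/2}$. If $w'$ is an independent copy of $w$, then $|\langle w,w'\rangle|\le\eta$, and so

$$\mathbb E(\mathcal L-1)^2=\mathbb E\cosh\langle w,w'\rangle-1\le\tfrac12e^{\eta}\beta^4\operatorname{tr}SMSM .$$

On $x\ge e^{-\eta/2}$, the second derivatives of $-\log x$ and $x\log x$ are at most $e^\eta$. Taylor's theorem at $x=1$ gives

$$\max\{-\mathbb E\log\mathcal L,\ \mathbb E\,\mathcal L\log\mathcal L\}\le\tfrac14e^{2\eta}\beta^4\operatorname{tr}SMSM. \tag{15}$$

The entry $(SM)_{ij}$ differs from $(r*u)(i-j)$ by at most $\sum_{l\notin[1,N]}|r(i-l)|$. These bounds sum to $O(L^2)$ over $i$, and all entries are $O(L)$. Hence

$$\operatorname{tr}SMSM\le N\|r*u\|^2+O(NL^3). \tag{16}$$

For the channel,

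$$I(Y;w+Z)=\tfrac12Ng\beta^2-\tfrac12\mathbb Ed-\mathbb E\,\mathcal L\log\mathcal L .$$

For the source, take $q(y)$ proportional to $\pi(y)e^{-|w(y)|^2/2}$ in (9). By (11),

$$NF_N\ge\tfrac12Ng\beta^2-\log\mathbb Ee^{d/2}+\mathbb E\log\mathcal L-O(N\delta),$$

and $\log\mathbb Ee^{d/2}\le\frac12e^{\eta/2}\,\mathbb Ed$. In each case the assertion follows from (14)–(16).

Together, the two bounds give a single law for sources and channels.

*Theorem 5:* There is an absolute constant $\epsilon_0>0$ such that, whenever $\beta L\le\epsilon_0$,

a) every source of scale $L$ satisfies
$$F(\beta)=\tfrac12g\beta^2-\Delta(\beta)+O(L^{5/2}\beta^{7/2});$$

b) every channel of scale $L$ satisfies
$$C(\beta)=\tfrac12g\beta^2-\Delta(\beta)+O(L^{5/2}\beta^{7/2}).$$

*Proof:* For the upper bounds, let $n\to\infty$ in Theorem 3 and use $\Psi(v)\ge\Delta(\beta)$. For the lower bounds, apply Theorem 4 to a minimizer of $\Psi$. We have $F\ge F_N$. Since $C_N\le g\beta^2/2$, we also have $C\ge C_N-O(\beta^2L^2/N)$. Finally, $\eta\Delta(\beta)=O(\delta)$ and $\delta=L^{5/2}\beta^{7/2}$.

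*Corollary 1:* Suppose a source has scale $L\le\kappa g$. For all sufficiently small $z$,

$$R(D)=\frac{z^2}{2g}+\Delta(z/g)+O(z^{7/2}/L).$$

The range of $z$ and the implied constant depend only on $\kappa$.

*Proof:* Let $\beta_0=z/g$, so that $\beta_0L\le\kappa z$. For small $z$, Theorems 5 and 1-d) give

$$F(4\beta_0)=8g\beta_0^2-O(L^2\beta_0^3)\ge4\beta_0z .$$

By convexity, the supremum in (10) can be restricted to $\beta\le4\beta_0$. On that range,

$$\beta z-F(\beta)=\frac{z^2}{2g}-\frac g2(\beta-\beta_0)^2+\Delta(\beta)+O(z^{7/2}/L).$$

By its definition, $\Delta(\beta)$ lies between $(\beta/\beta_0)^2\Delta(\beta_0)$ and $(\beta/\beta_0)^4\Delta(\beta_0)$. Hence

$$|\Delta(\beta)-\Delta(\beta_0)|=O(L^2\beta_0^2|\beta-\beta_0|).$$

Maximizing over $\beta$ thus adds only $O(L^4\beta_0^4/g)=O(z^4/L)$ to the value at $\beta_0$.

*Corollary 2:* Fix a source or channel of finite scale with $r(k)\ge0$ for all $k$ and $r(1)>0$. Put $g=\sum_kr(k)$ and $m=\sum_{k\ge1}k\,r(k)$. Then, respectively,

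$$R(D)=\frac{z^2}{2g}+\frac{\sqrt{2m/3}}{g^2}\,z^3+O(z^{7/2}),\qquad 
C(\beta)=\frac{g\beta^2}{2}-g\sqrt{2m/3}\;\beta^3+O(\beta^{7/2}),$$

with constants depending on the source or channel. The statement remains true with $(-1)^kr(k)$ in place of $r(k)$ throughout.

*Proof:* Combine Theorems 2 and 5 with Corollary 1. For the last assertion, multiply a sign-symmetric $Y_i$ by $(-1)^i$. This shows that $u(k)\mapsto(-1)^ku(k)$ preserves $U$, so alternating the signs of $r$ changes neither $g$ nor $\Delta$.

*Corollary 3:* There is an absolute $z_0>0$ such that (3) holds for all $0<p<1/2$ and $0\le z\le z_0$, with an absolute implied constant.

*Proof:* Here $r(k)=t^{|k|}$ and

$$L=\frac1p,\qquad g=\frac{1-p}{p}\ge\frac L2,\qquad m=\frac{1-2p}{4p^2},\qquad B=O(L).$$

Apply Corollary 1 with $\kappa=2$, and then Theorem 2-b), whose error term is $O(pz^4)$.

## IV. Run Lengths of the Reproduction

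The runs of the Markov source have geometric lengths. The next theorem shows that the runs of an efficient reproduction do not. Pairs that satisfy its hypothesis always exist: apply an optimal test channel to consecutive long blocks and choose the time origin at random.

*Theorem 6:* Fix a source of finite scale with $r(k)\ge0$ for all $k$ and $r(1)>0$. For each small $z$, let $(X,Y)$ be jointly stationary with

$$\Pr(X_0\ne Y_0)\le D,\qquad \limsup_n\frac1nI(X_1^n;Y_1^n)\le R(D)+o(z^3).$$

Put $T=\sqrt{6m}/z$. Then the following hold as $z\to0$.

a) For each fixed $x>0$, $\ \sup_{|k|\le xT}|\mathbb E\,Y_0Y_k-\Lambda_T(k)|\to0$.

b) The transition frequency $\lambda=\Pr(Y_{-1}\ne Y_0)$ satisfies $2\lambda T\to1$.

c) Conditionally on $Y_{-1}\ne Y_0$, let $\tau$ be the length of the run that begins at time zero. The distance from $\tau/T$ to the positive integers tends to zero in probability, and $\Pr(|\tau/T-1|<1/2)\to1/2$.

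*Proof:* Constants may depend on the source.

a) Let $u$ be the covariance of $Y$. Put $\beta=z/g$ and $v=u\Lambda_N$, and note that $N/T\to\infty$. The averaged covariance of $Y_1^n$ is $u\Lambda_n$. Letting $n\to\infty$ in Theorem 3 and using Corollary 1, we obtain

$$\Psi(v)\le\Delta(\beta)+o(\beta^3).$$

Define $a$, $s$, and $c$ from $v$ as in Theorem 2. Then

$$sT^2/6+\|c\|^2/4\le T/3+o(T).$$

Thus $sT$ is bounded, and (6) gives $\|c-\Lambda_T\|^2=o(T)$. Consequently $\|c\|^2=2T/3+o(T)$, and therefore $sT\le1+o(1)$.

Now $a(1)\le ms/r(1)=O(1/T)$. By Theorem 1-c), both $v$ and $c$ have increments $O(1/T)$, and $c-v=O(1/T)$ uniformly. A sequence with increments $O(1/T)$ and squared norm $o(T)$ tends to zero uniformly. Hence $v-\Lambda_T\to0$ uniformly, which proves a).

b) Take $k=\lfloor T/2\rfloor$ in (8). Since $a(k)\to1/2$ and $a(k\bmod j)\le j\,a(1)$, we get $\liminf Ta(j)/j\ge1$ for each fixed $j$. On the other hand,

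$$\sum_{j\ge1}\frac{j\,r(j)}{m}\cdot\frac{Ta(j)}{j}=sT\le1+o(1).$$

The weights sum to one and the first is positive. Fatou's lemma therefore gives $Ta(1)\to1$. Finally, $2\lambda=1-u(1)=a(1)+O(1/N)$.

c) Write $\Pr^0$ and $\mathbb E^0$ for conditioning on $Y_{-1}\ne Y_0$. By Kac's recurrence theorem, the successive run lengths $\tau_1,\tau_2,\dots$ form a stationary sequence under $\Pr^0$, with mean at most $1/\lambda$. The sequences $(\tau_i/T)$ are therefore tight. Let $(\gamma_i)$ be any limit in distribution.

We first show that $\gamma_i\ge1$. Fix $0<x'<x<1$, and let $J$ count the transitions in $k=\lfloor xT\rfloor$ consecutive steps. By a) and b), both $\mathbb EJ=k\lambda$ and $\Pr(J\text{ odd})=(1-u(k))/2$ tend to $x/2$. When $J\ge2$, we have $J-\mathbf 1\{J\text{ odd}\}\ge2J/3$. Hence $\mathbb E[J;J\ge2]\to0$.

A transition in the first $(x-x')T-O(1)$ steps that begins a run of length at most $x'T$ forces $J\ge2$. It follows that

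$$\lambda\bigl((x-x')T-O(1)\bigr)\,{\Pr}^0(\tau_1\le x'T)\le\mathbb E[J;J\ge2]\to0 .$$

This proves $\gamma_i\ge1$ almost surely.

Next, telescoping and stationarity give

$$1-u(k)=\sum_{j=0}^{k-1}\mathbb E\,Y_j(Y_0-Y_{-1})=2\lambda\sum_{j=0}^{k-1}\mathbb E^0\,Y_0Y_j .$$

Put $\sigma_i=\gamma_1+\dots+\gamma_i$, and let $n(y)$ be the number of $i$ with $\sigma_i\le y$. Taking $k=\lfloor xT\rfloor$ and passing to the limit yields

$$\min(x,1)=\int_0^x\mathbb E(-1)^{n(y)}\,dy\qquad\text{for all }x>0 .$$

The passage is valid because the integral of $(-1)^{n(y)}$ over $[0,x]$ is a bounded functional of $(\gamma_i)$, continuous at sequences with all $\gamma_i\ge1$. Since

$$(-1)^{n(y)}=1-2\sum_{i\ge1}(-1)^{i-1}\mathbf 1\{\sigma_i\le y\},$$

the measure $\sum_i(-1)^{i-1}\operatorname{Law}(\sigma_i)$ consists of a single atom of mass $1/2$ at the point $1$. Because $\sigma_i\ge2$ for $i\ge2$, this gives $\Pr(\gamma_1=1)=1/2$.

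Finally, suppose that $\gamma_1$, and hence every $\gamma_i$, takes no noninteger value below $k$. This is true for $k=1$. If $i\ge2$ and $\sigma_i\in(k,k+1)$, then every summand is less than $k$, so $\sigma_i$ would be an integer. Thus only the term $i=1$ contributes to the measure on $(k,k+1)$, and that term must vanish there. By induction, $\gamma_1$ is an integer almost surely. Every subsequential limit has these properties, which proves c).

## V. Markov Sources with Weak Memory

Now let $t=1-2p$ tend to zero. At each fixed $D<1/2$, formula (1) eventually applies. The unknown part of the curve is the region $z^2<4t$, where memory changes the rate by an amount of order $t^2$. The following theorem determines this change throughout the region.

*Theorem 7:* For $\theta>0$, put $j=\lfloor\sqrt{1+6/\theta}\rfloor$ and

$$\Phi(\theta)=\frac12-\frac{3}{j(j+1)(2j+1)}-\frac{2(j-1)}{2j+1}\,\theta+\frac{j(j-1)}{4(2j+1)}\,\theta^2 ,$$

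and let $\Phi(0)=1/2$. Then the following hold.

a) For $\theta>0$,
$$W(\theta):=\max_{u\in U}\Bigl[\theta u(1)-\frac{\theta^2}{2}\sum_{k\ge1}u(k)^2\Bigr]=\frac12-\Phi(\theta),$$
and the maximum is attained by a triangle $\Lambda_T$.

b) For the binary symmetric Markov source, as $t\downarrow0$,
$$R(D)=H(p)-H(D)+t^2\,\Phi(z^2/t)+o(t^2),$$
uniformly in $0\le D\le1/2$.

*Proof:*

a) A covariance with $u(1)<0$ does no better than $\Lambda_1$, and $u(1)=1$ gives the value $-\infty$. So let $u(1)=1-a$ with $0<a\le1$. Theorem 1-c) gives $u(k)^2\ge(1-ka)_+^2$, with equality for all $k\ge1$ when $u=\Lambda_{1/a}$.

It remains to maximize the concave function

$$\theta(1-a)-\frac{\theta^2}{2}\sum_{k\ge1}(1-ka)_+^2 .$$

Its derivative vanishes when $\sum_{k\ge1}k(1-ka)_+=1/\theta$. This sum decreases from $\infty$ to $0$ on $(0,1]$ and equals $(i^2-1)/6$ at $a=1/i$. The root therefore lies in $(1/(j+1),1/j]$.

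With $s_1=j(j+1)/2$ and $s_2=j(j+1)(2j+1)/6$, the maximum is

$$\theta-\frac{j\theta^2}{2}+\frac{(\theta s_1-1)^2}{2s_2}=\frac12-\Phi(\theta).$$

The function $W$ is continuous on $[0,\infty)$ if we put $W(0)=0$. On each piece $|W'|\le1$, so $W$ is Lipschitz.

b) If $z^2\ge4t$, then $\Phi(z^2/t)=0$ and (1) applies. Suppose then that $z^2<4t$. Since $F\ge F_1=\log\cosh\beta$, the supremum in (10) can be restricted to $\beta^2\le36t$ when $t$ is small.

Fix $n$. By concavity and symmetry, only sign-symmetric $q$ need be considered in (9). Let $M_{ik}=\sum_yq(y)y_iy_k$ and $b=\tanh\beta$. Then

$$\sum_yq(y)e^{\beta\langle x,y\rangle}=(\cosh\beta)^n\Bigl[1+b^2\sum_{i<k}M_{ik}x_ix_k+b^4P_4(x)+O_n(b^6)\Bigr],$$

where $P_4$ is a combination of products of four distinct letters, with bounded coefficients.

Every nonempty product of distinct source letters has mean $O_n(t)$, and $\mathbb E\,X_iX_k=t^{|i-k|}$. Expanding the logarithm shows that the objective in (9) equals

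$$n\log\cosh\beta+\beta^2t\sum_iM_{i,i+1}-\frac{\beta^4}{2}\sum_{i<k}M_{ik}^2+O_n(t^3),$$

uniformly in $q$.

If $u$ is the averaged covariance, then $\sum_iM_{i,i+k}^2\ge n\,u(k)^2$. By Theorem 1-b),

$$F_n\le\log\cosh\beta+t^2W(\beta^2/t)+O_n(t^3).$$

Taking $q$ from the optimal holding process of part a) gives the reverse inequality, with a further loss of at most $\beta^2t/n$.

By (2), we have $0\le F-F_n\le(\log2-H(p))/n=O(t^2/n)$. Letting $t\to0$ and then $n\to\infty$, we conclude that

$$F(\beta)=\log\cosh\beta+t^2W(\beta^2/t)+o(t^2)$$

uniformly for $\beta^2\le36t$.

On this range, $\beta z-\log\cosh\beta$ is uniformly strongly concave. Its maximum value is $\log2-H(D)$, attained at $\beta=z+O(t^{3/2})$. The function $\beta\mapsto t^2W(\beta^2/t)$ has Lipschitz constant $O(t^{3/2})$. Hence (10) gives

$$R(D)=\log2-H(D)-t^2W(z^2/t)+o(t^2).$$

Since $\log2-H(p)=t^2/2+O(t^4)$, this proves the theorem.

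## VI. Examples

The first example is the source computed in [2, Fig. 5], for which $p=1/4$. Here $g=3$ and $m=2$, so

$$R(D)=\frac{z^2}{6}+\frac{2\sqrt3}{27}\,z^3+O(z^{7/2}),\qquad T=\frac{2\sqrt3}{z}.$$

For fixed $n$, expanding (9) to second order gives $R_n(D)\sim z^2/(2\langle r,\Lambda_n\rangle)$. Since $\langle r,\Lambda_{10}\rangle\approx2.60$, the curve $R_{10}$ is about 15 percent too high near $D=1/2$. The lower bound in (2) is negative there.

The second example is the Markov source observed through a binary symmetric channel with crossover probability $\alpha<1/2$. For $k\ne0$, the covariance is $r(k)=(1-2\alpha)^2t^{|k|}$. Corollary 2 and Theorem 6 apply to this hidden Markov source, with

$$g=1+\frac{2(1-2\alpha)^2t}{1-t},\qquad m=\frac{(1-2\alpha)^2t}{(1-t)^2}.$$

The third example is the weak-memory curve. Its first three pieces are

$$\Phi(\theta)=\begin{cases}0,&\theta\ge2,\\[2pt] (2-\theta)^2/10,&3/4\le\theta\le2,\\[2pt] (13-16\theta+6\theta^2)/28,&2/5\le\theta\le3/4 .\end{cases}$$

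Gray's critical distortion corresponds to $\theta\to4$. Thus the formula $H(p)-H(D)$ remains correct to order $t^2$ down to $\theta=2$, and fails at that order below it. The second derivative of $\Phi$ jumps at each of the points $6/(j^2-1)$, $j=2,3,\dots$. These jumps belong to the limiting curve; nothing is asserted about singularities at fixed $p$.

The last example is the dicode channel, $h=(1,-1)/\sqrt2$, with signal energy $E=\beta^2$ per letter. The alternating form of Corollary 2 applies with $g=2$ and $m=1/2$. The capacity with binary inputs is

$$E-\frac{2}{\sqrt3}\,E^{3/2}+O(E^{7/4})$$

nats per letter, of which the first term is the low-rate limit of [8].

## Appendix

### Replacement of the Source by a Gaussian Process

*Theorem:* Let $X$ be a block of $n$ letters from a source of scale $L$, and let $\epsilon=\beta L\le1/e$. Let $\tilde X$ be a centered Gaussian vector with covariance $S$. For nonnegative weights $q$ on $\{\pm1\}^n$ that are not all zero, put

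$$f(x)=\log\sum_yq(y)e^{\beta\langle x,y\rangle}.$$

Then

$$|\mathbb Ef(X)-\mathbb Ef(\tilde X)|=O\bigl(n\beta\epsilon^3\log^3(1/\epsilon)\bigr).$$

The right side is $O(n\epsilon^{7/2}/L)$, so this proves (11).

*Proof:* A partial derivative of $f$ of order $k$ is $\beta^k$ times a joint cumulant of $k$ variables with values $\pm1$. It is therefore $O(\beta^k)$ for $1\le k\le4$, whatever $q$ may be.

Take $\tilde X$ independent of $X$. For $0<\sigma<1$, let

$$\varphi_i(x)=(\partial_if)\bigl(\sqrt\sigma\,x+\sqrt{1-\sigma}\,\tilde X\bigr).$$

Gaussian integration by parts gives

$$\frac{d}{d\sigma}\,\mathbb Ef\bigl(\sqrt\sigma X+\sqrt{1-\sigma}\tilde X\bigr)=\frac1{2\sqrt\sigma}\sum_i\Bigl[\mathbb E\,X_i\varphi_i(X)-\sum_jr(i-j)\,\mathbb E\,\partial_j\varphi_i(X)\Bigr].$$

It suffices to show that each bracket is $O(\beta\epsilon^3\log^3(1/\epsilon))$. Fix $i$, condition on $\tilde X$, and write $\varphi=\varphi_i$. Its derivatives of order $k$ are $O(\beta^{k+1})$ for $0\le k\le3$.

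Let $\ell=\lceil3L\log(1/\epsilon)\rceil$, so that $\beta\ell=O(1)$. For $a=0,1,2,3$, let $B_a$ be the set of indices in $[1,n]$ within distance $a\ell$ of $i$. Let $X^{(a)}$ be $X$ with its coordinates in $B_a$ replaced by zero.

Apply the mixing hypothesis once on each side of $B_{a-1}$. This shows that the letters in $B_{a-1}$, those to the left of $B_a$, and those to the right of $B_a$ have a joint law within $O(\epsilon^3)$ of the product of their three marginals. Hence, for any monomial $P$ in the letters of $B_{a-1}$ and any bounded function $\psi$,

$$\mathbb E\,P\,\psi(X^{(a)})=\mathbb EP\cdot\mathbb E\psi(X^{(a)})+O(\epsilon^3\sup|\psi|). \tag{17}$$

By sign symmetry, $\mathbb EP=0$ when $P$ has odd degree.

Taylor's theorem gives the following three expansions. In each second derivative the argument has been moved to $X^{(3)}$, at a cost included in the remainder.

$$\begin{aligned}
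\varphi(X)&=\varphi(X^{(1)})+\sum_{j\in B_1}X_j\,\partial_j\varphi(X^{(1)})+\frac12\sum_{j,k\in B_1}X_jX_k\,\partial_{jk}\varphi(X^{(3)})+O(\beta^4\ell^3),\\
\partial_j\varphi(X^{(1)})&=\partial_j\varphi(X^{(2)})+\sum_{k\in B_2\setminus B_1}X_k\,\partial_{jk}\varphi(X^{(3)})+O(\beta^4\ell^2),\\
\partial_j\varphi(X)&=\partial_j\varphi(X^{(2)})+\sum_{k\in B_2}X_k\,\partial_{jk}\varphi(X^{(3)})+O(\beta^4\ell^2).
\end{aligned}$$

Substitute the second expansion into the first, multiply by $X_i$, and apply (17) to every term. The monomials of degrees one and three have mean zero. Since $\beta+\beta^2\ell+\beta^3\ell^2=O(\beta)$, we obtain

$$\mathbb E\,X_i\varphi(X)=\sum_{j\in B_1}r(i-j)\,\mathbb E\,\partial_j\varphi(X^{(2)})+O(\beta\epsilon^3+\beta^4\ell^3).$$

By the third expansion and (17), the argument $X^{(2)}$ can be replaced by $X$ with an error of the same order. By (4), extending the sum to all $j$ costs

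$$O\Bigl(\beta^2\sum_{|k|>\ell}|r(k)|\Bigr)=O(\beta^2L\epsilon^3)=O(\beta\epsilon^3).$$

Finally, $\beta^4\ell^3=O(\beta\epsilon^3\log^3(1/\epsilon))$. Integrating over $\sigma$ completes the proof.

## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," in *IRE Nat. Conv. Rec.*, pt. 4, pp. 142–163, 1959.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-18, pp. 460–473, 1972.

[3] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inform. Theory*, vol. IT-16, pp. 412–421, 1970.

[4] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inform. Theory*, vol. IT-17, pp. 508–513, 1971.

[5] T. Berger, "Explicit bounds to R(D) for a binary symmetric Markov source," *IEEE Trans. Inform. Theory*, vol. IT-23, pp. 52–59, 1977.

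[6] S. Jalali and T. Weissman, "New bounds on the rate-distortion function of a binary Markov source," in *Proc. IEEE Int. Symp. Inform. Theory*, 2007.

[7] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[8] J. B. Soriaga, H. D. Pfister, and P. H. Siegel, "On the low-rate Shannon limit for binary intersymbol interference channels," *IEEE Trans. Commun.*, vol. 51, pp. 1962–1964, 2003.

[9] B. McMillan, "History of a problem," *J. Soc. Indust. Appl. Math.*, vol. 3, pp. 119–128, 1955.

[10] E. Masry, "On covariance functions of unit processes," *SIAM J. Appl. Math.*, vol. 23, pp. 28–33, 1972.

[11] S. Shamai and I. Bar-David, "Upper bounds on capacity for a constrained Gaussian channel," *IEEE Trans. Inform. Theory*, vol. 35, pp. 1079–1084, 1989.

[12] V. V. Prelov and S. Verdú, "Second-order asymptotics of mutual information," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1567–1580, 2004.

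[13] P. Carmona and Y. Hu, "Universality in Sherrington–Kirkpatrick's spin glass model," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, pp. 215–222, 2006.

[14] C. Stein, "A bound for the error in the normal approximation to the distribution of a sum of dependent random variables," in *Proc. 6th Berkeley Symp. Mathematical Statistics and Probability*, vol. 2, pp. 583–602, 1972.
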